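# A Short Proof of the Optimal Rate for Graph Compression with Side Information at the Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two correlated Erdős–Rényi weighted graphs whose edge weights follow a fixed joint distribution $P_{A,B}$ on finite alphabets. One graph is to be compressed, the other is known only to the decoder, and either may be stripped of its vertex labels. Vippathalla, Badiu and Coon showed that the minimum compression rate is $H(A|B)$ in all four cases. We give a short, self-contained proof of their theorem that never evaluates the probability or entropy of an unlabelled graph. It uses only the weak law of large numbers, random binning, and the fact that a graph has at most $n!$ labellings. The argument also gives a strong converse. It extends to distributions on fixed alphabets that vary with $n$, provided that $nH(A|B)/\log n\to\infty$.

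## I. Introduction

Network data is often released without the identities of its nodes. What remains is an unlabelled graph, also called a *structure*. A structure may itself need to be stored, or it may help a receiver to reconstruct a related network.

Several forms of graph compression are well understood. Choi and Szpankowski [1] determined the asymptotic entropy of an Erdős–Rényi structure, and Delgosha and Anantharam [2] studied distributed compression of sparse marked graphs. For two labelled graphs with i.i.d. pairs of edge weights, compression with decoder side information is covered by the Slepian–Wolf theorem [3]. This leads to the question: *does the optimal rate change when the labels are removed?*

Nikpey, Sarkar and Saeedi Bidokhti [4] posed the problem with unlabelled side information and found an achievable rate for an edge-sampling model. Vippathalla, Badiu and Coon [5, Theorem 3] then solved it for correlated Erdős–Rényi weighted graphs, showing that the rate does not change. Theirs is the only earlier proof known to us. It has four steps:

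1. The conditional entropies involving structures are estimated [5, Lemma 1].
2. A limit theorem is proved for the largest joint probability over all relabellings [5, Theorem 1].
3. Through formulas involving automorphism groups, this gives limit theorems for the conditional probabilities involving structures [5, Theorem 2].
4. Fano's inequality and random binning turn these results into the coding theorem.

### A. Summary of Contributions

We prove the theorem of [5] in full: for every fixed joint distribution on finite weight alphabets, and for all four combinations of labelled and unlabelled graphs. Steps 1–3 and Fano's inequality are not needed.

Steps 2 and 3 arise because the decoder of [5] tests typicality under the distribution of the objects it handles, and this is not a product distribution when a structure is involved. However, a decoder only needs a short list that probably contains the source. We form such lists for *labelled* graphs and erase the labels afterwards. Erasing the labels of the side information merges at most $n!$ lists. In the converse, erasing the labels of the source lets one decoder output account for at most $n!$ graphs. Since $n!=2^{o(n^2)}$, neither operation affects the rate.

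The tools are classical. Random binning is due to Cover [6]. Our two inequalities follow the threshold bounds of Miyake and Kanaya [7] (see also [8, Section 7.2]), and we prove both. The smallness of $n!$ is already central to [5], and searches over all labellings appear in [5] and in typicality matching [9]. Our contribution is to apply the factor $n!$ to the sizes of sets, so that the distribution of a structure never has to be analysed.

The proof also shows that the error probability tends to one below the optimal rate. With one variance estimate, it covers edge distributions on fixed alphabets that depend on $n$ and satisfy $nH(A|B)/\log n\to\infty$. This partly answers a question raised in [5, Section V].

### B. Notation

We write $[m]=\{1,\dots,m\}$ and $N=\binom n2$, where $n\ge2$ is the number of vertices. Logarithms are to base 2. Random objects are written in uppercase and their values in lowercase. All limits are taken as $n\to\infty$.

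### C. Organization

Section II states the problem, and Section III contains the whole proof. Section IV describes the decoder for unweighted graphs. Section V discusses the scope of the argument.

## II. Graph Compression with Side Information

### A. Preliminaries

A weighted graph on $[n]$ is an array $(a_{i,j})_{1\le i<j\le n}$ with entries in a finite set $\{0,1,\dots,k\}$, where $0$ marks an absent edge. Its *structure* is the set of graphs obtained from it by permuting the vertices. A structure therefore contains at most $n!$ graphs. Since $n!\le 2^{n\log n}$,

$$
n!\,2^{-\delta N}\longrightarrow 0\qquad\text{for every fixed }\delta>0. \tag{1}
$$

### B. Correlated Erdős–Rényi (CER) Random Graphs

Let $P_{A,B}$ be a distribution on $\{0,\dots,k_a\}\times\{0,\dots,k_b\}$. Zero probabilities are allowed. The graphs $G_a=(A_{i,j})$ and $G_b=(B_{i,j})$ form a *CER pair* if the $N$ pairs $(A_{i,j},B_{i,j})$ are i.i.d. with distribution $P_{A,B}$. The conditional distribution of $G_a$ given $G_b$ is then

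$$
W(g_a|g_b)\triangleq\prod_{i<j}P_{A|B}(a_{i,j}|b_{i,j}),
$$

where $P_{A|B}(\cdot|b)$ is an arbitrary distribution if $P_B(b)=0$. The structures of the two graphs are denoted by $S_a$ and $S_b$.

### C. Problem Formulation

The source $U_a$ is $G_a$ or $S_a$, and the side information $U_b$ is $G_b$ or $S_b$. To treat the four cases together, write

$$
U_a=f_a(G_a),\qquad U_b=f_b(G_b),
$$

where each map is either the identity or the map sending a graph to its structure. We use only one property of these maps: **each is at most $n!$-to-one.**

A *code* of rate $R\ge0$ has $M=\lfloor 2^{NR}\rfloor$ messages, so $2^{NR-1}\le M\le 2^{NR}$. It consists of a deterministic encoder $\phi_n$ with values in $[M]$ and a deterministic decoder $\psi_n$. The reconstruction is

$$
\hat U_a=\psi_n(\phi_n(U_a),U_b).
$$

The rate $R$ is *achievable* if some sequence of codes of rate $R$ has $\mathbb P(\hat U_a\ne U_a)\to0$. The infimum of the achievable rates is denoted by $R^*$.

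## III. Minimum Compression Rate

### A. Lists of Labelled Graphs

For a real number $t$ and a labelled graph $g_b$, define the list

$$
\mathcal L_t(g_b)\triangleq\{g_a: W(g_a|g_b)\ge 2^{-Nt}\}.
$$

As $W(\cdot|g_b)$ sums to one,

$$
|\mathcal L_t(g_b)|\le 2^{Nt}. \tag{2}
$$

The probability that the list contains the true graph is

$$
q_n(t)\triangleq\mathbb P\big(G_a\in\mathcal L_t(G_b)\big)
=\mathbb P\bigg(\frac1N\sum_{i<j}\log\frac1{P_{A|B}(A_{i,j}|B_{i,j})}\le t\bigg).
$$

The summands are i.i.d. with mean $H(A|B)$. For fixed $P_{A,B}$, the weak law of large numbers gives

$$
q_n(t)\longrightarrow
\begin{cases}
0,& t<H(A|B),\\
1,& t>H(A|B).
\end{cases} \tag{3}
$$

### B. Main Results

The first assertion below is [5, Theorem 3]. The second is its strong converse.

**Theorem 1.** *Let $(G_a,G_b)$ be a CER pair whose distribution $P_{A,B}$ does not depend on $n$. For each of the four choices of $(U_a,U_b)$,*

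$$
R^*=H(A|B).
$$

*Moreover, $\mathbb P(\hat U_a\neq U_a)\to1$ for every sequence of codes of rate $R<H(A|B)$.*

*Proof.* **Converse part.** Take any code of rate $R$ and condition on $G_b=g_b$. This fixes $U_b$, so the decoder has at most $M$ possible outputs. Each output equals $f_a(g_a)$ for at most $n!$ graphs $g_a$. Decoding is therefore correct for at most $n!\,M$ values of $G_a$. Each of these values either lies in $\mathcal L_t(g_b)$ or has conditional probability less than $2^{-Nt}$. Averaging over $g_b$ gives, for every $t$,

$$
\mathbb P(\hat U_a=U_a)\le q_n(t)+n!\,M\,2^{-Nt}. \tag{4}
$$

If $R<H(A|B)$, choose $t$ with $R<t<H(A|B)$. The right-hand side tends to zero by (1) and (3).

**Achievability part.** For each value $u_b$ of the side information, merge the lists of all graphs consistent with it:

$$
\mathcal C_t(u_b)\triangleq\bigcup_{g_b:\,f_b(g_b)=u_b} f_a\big(\mathcal L_t(g_b)\big).
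$$

The union has at most $n!$ terms, so $|\mathcal C_t(u_b)|\le n!\,2^{Nt}$ by (2). Also, $G_a\in\mathcal L_t(G_b)$ implies $U_a\in\mathcal C_t(U_b)$, so the latter event has probability at least $q_n(t)$.

Assign each value $u_a$ a uniformly random bin $\Phi_n(u_a)\in[M]$, independently of the other assignments and of the graphs. The encoder sends $\Phi_n(U_a)$. The decoder returns the member of $\mathcal C_t(U_b)$ in that bin if there is exactly one, and a fixed default value otherwise.

An error requires that $U_a\notin\mathcal C_t(U_b)$, or that another member of $\mathcal C_t(U_b)$ shares the bin of $U_a$. Given the graphs, each other member does so with probability $1/M$. By the union bound,

$$
\mathbb P(\hat U_a\ne U_a)\le 1-q_n(t)+\frac{n!\,2^{Nt}}{M}. \tag{5}
$$

This bounds the average over bin assignments, so some deterministic assignment also satisfies (5). If $R>H(A|B)$, choose $t$ with $H(A|B)<t<R$. The right-hand side tends to zero by (1) and (3). ∎

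The main theorem is now proved. Because (4) and (5) hold for each $n$, they also apply when the edge distribution varies.

**Corollary 1.** *Fix $k_a$ and $k_b$, let $P_{A,B}$ depend on $n$, and put $h_n=H(A|B)$. Suppose that $nh_n/\log n\to\infty$, and fix $\eta\in(0,1)$. In each of the four cases, there are codes of rates $(1+\eta)h_n$ whose error probability tends to zero. For all codes of rates $(1-\eta)h_n$, the error probability tends to one.*

*Proof.* Let $Z=-\log P_{A|B}(A|B)$, so that $\mathbb E[Z]=h_n$ and

$$
\mathbb E[Z^2]=\sum_bP_B(b)\sum_aP_{A|B}(a|b)\log^2P_{A|B}(a|b),
$$

with terms of zero probability omitted. The terms with $P_{A|B}(a|b)\ge1/n$ contribute at most $h_n\log n$. The function $x\log^2x$ increases on $(0,e^{-2}]$. Hence, for $n\ge8$, the remaining terms contribute at most $(k_a+1)(\log^2n)/n$, which is $o(h_n\log n)$.

By Chebyshev's inequality, the average $\bar Z$ of $N$ independent copies of $Z$ satisfies

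$$
\mathbb P\Big(|\bar Z-h_n|\ge\frac{\eta h_n}2\Big)\le\frac{4\,\mathbb E[Z^2]}{\eta^2Nh_n^2}=O\Big(\frac{\log n}{Nh_n}\Big)\longrightarrow0.
$$

Thus $q_n((1-\eta/2)h_n)\to0$ and $q_n((1+\eta/2)h_n)\to1$. Use the first threshold in (4) with $R=(1-\eta)h_n$, and the second in (5) with $R=(1+\eta)h_n$. In both bounds the last term is at most $2\cdot n!\,2^{-\eta Nh_n/2}$. This tends to zero because $Nh_n/(n\log n)\to\infty$. ∎

## IV. Unweighted Graphs

For unweighted graphs, [5, Section IV] expresses decoding through graph alignment. The same expansion of the likelihood applies to our decoder.

Let $k_a=k_b=1$ and $(U_a,U_b)=(G_a,S_b)$, and suppose that all four values of $P_{A,B}$ are positive. Write $w_{ab}=P_{A|B}(a|b)$ and $\lambda=\log\frac{w_{11}w_{00}}{w_{10}w_{01}}$, and let $e(\cdot)$ count edges. For every graph $g_b$ with structure $s_b$, checking the four values of $(a_{i,j},b_{i,j})$ gives

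$$
\log W(g_a|g_b)=c(g_a,s_b)+\lambda\sum_{i<j}a_{i,j}b_{i,j},
$$

where

$$
c(g_a,s_b)=N\log w_{00}+e(g_a)\log\frac{w_{10}}{w_{00}}+e(s_b)\log\frac{w_{01}}{w_{00}}.
$$

Therefore $g_a\in\mathcal C_t(s_b)$ if and only if

$$
\max_{g_b\in s_b}\ \lambda\sum_{i<j}a_{i,j}b_{i,j}\ \ge\ -Nt-c(g_a,s_b).
$$

The decoder thus makes a single one-sided test on each graph in the received bin. It uses the largest edge overlap if $\lambda>0$ and the smallest if $\lambda<0$. No limit theorem for the optimal overlap is needed. Whenever $G_a\in\mathcal L_t(G_b)$, the true labelling already shows that $G_a$ passes the test.

## V. Discussion

The proof shows where each loss of labels matters. The factor $n!$ in the converse (4) comes only from the source, and the factor $n!$ in the achievability bound (5) comes only from the side information. No symmetry of the model is used. Theorem 1 therefore holds, with the same proof, for any maps $f_a$ and $f_b$ that are at most $2^{o(n^2)}$-to-one.

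The argument bypasses the limit theorems [5, Theorems 1 and 2], which remain of separate interest. Like the scheme of [5], our code uses random binning and exhaustive search, and we make no claim of computational efficiency. Finally, when $H(A|B)=O((\log n)/n)$, the quantity $\log n!$ is no longer negligible compared with $NH(A|B)$. In that range, (4) and (5) do not determine the leading term of the optimal message length.
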